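# The Wyner–Ziv Problem for Individual Sequences with No Excess Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav and Ziv compared finite-state Wyner–Ziv codes for individual sequences with block codes and with universal codes, allowing the latter two a small excess rate. We determine the cost of withdrawing this allowance. Assume that the side-information channel has linearly independent rows and an output letter reachable from every input, and that side information alone does not always yield the minimum distortion. For delay of order $\log M$, block codes of length $\ell$ match $M$-state codes at the same rate, uniformly over rates and sequences, if and only if $\ell/(\log M)^{3/2}\to\infty$. For delay of order $\log n$ and codewords of bounded length, universal codes of length $n$ do so if and only if $M=o(n/(\log n)^{3/2})$. More generally, for a vanishing rate $R$ and a growing, at most logarithmic delay $d$, the two conditions are $\ell\max\{R,d^{-1/2}\}\gg\log M$ and $n\max\{R,d^{-1/2}\}\gg M\log M$. When, in addition, $R\sqrt d\to\infty$, we find the exact limit of the worst-case loss of block codes.

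## 1 Introduction

The theory of finite-state compression of individual sequences originates with Ziv [1] and Ziv and Lempel [2]. Merhav and Ziv [3] extended it to Wyner–Ziv (W–Z) coding [4], where the decoder observes the source through a known memoryless channel. They showed that an $M$-state code of rate $R$ is essentially matched by a block code of length $\ell$ and rate $R+(2\log M)/\ell$. They also studied universality when $M$ grows with the length $n$ of the sequence, using a code that describes the best decoder in a header, which they count as $O(M\log M)$ bits. Merhav [5] later treated source–channel coding, and [6] surveys the area.

Both comparisons give the competing code more bits than the finite-state machine (FSM). At a fixed positive rate, time sharing absorbs the difference. At low rates it may not. At rate zero, which is denoising, the extra bits change the problem altogether. In that case the known results include universality against sliding-window rules [7], lower bounds on the regret against such rules [8], and the approximation of a causal finite-state filter by finite-memory filters [9]. Ordentlich [10] showed how to match the better of two arbitrary denoisers on the binary symmetric channel. To our knowledge, the literature does not determine how $\ell$ or $n$ must scale with $M$ when no excess rate is allowed.

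We answer both questions for *regular* channels: those with linearly independent rows and an output letter reachable from every input. The answers depend on the rate $R$ and the delay $d$ through

$$\nu=\max\{R,\,d^{-1/2}\}.$$

Our converses assume that $R\to0$ (possibly $R=0$) and that $d\to\infty$ at most logarithmically. Losses are measured against $D_0$, the distortion of optimal denoising for the least favorable memoryless source, which we assume to be positive.

The first result says that the worst-case loss of block codes vanishes if and only if $\ell\nu/\log M\to\infty$. At the maximal delay considered in [3], which is proportional to $\log M$, the critical block length is therefore $(\log M)^{3/2}$. If $R\sqrt d\to\infty$ and $\ell R/\log M\to\lambda$, the loss tends to exactly $D_0/(1+\lambda)$. The proof also shows that the coefficient 2 in $(2\log M)/\ell$ can be lowered to 1, and no further.

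The second result concerns FSM's with codewords of bounded length. Universality at the same rate is possible if and only if $n\nu/(M\log M)\to\infty$. For logarithmic delay, the critical number of states is $n/(\log n)^{3/2}$, although a header of $o(n)$ bits suffices for all $M=o(n/\log n)$.

The exponent $3/2$ arises as follows. There are sources for which a key of order $\sqrt d$ bits lets the decoder recover $d$ letters almost perfectly, while a decoder without the key incurs distortion near $D_0$. A state holds $\log M$ bits, enough for the keys of about $\sqrt d\log M$ letters. Our examples deliver these keys through the side information, or store them in the transition table. The direct theorems show that no machine uses its memory substantially better.

Section 2 sets up the problem. Section 3 treats block codes, and Section 4 treats universality. Three lemmas are proved in the Appendix.

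## 2 Notation and Problem Formulation

Logarithms are to base 2. The source, side-information and reproduction alphabets $\mathcal X,\mathcal Y,\hat{\mathcal X}$ have finite sizes $\alpha,\beta,\gamma$. An individual sequence $x^n$ generates $Y^n$ through a memoryless channel $W$. The channel is *regular* if its rows $W(\cdot|x)$ are linearly independent and some $y^*$ satisfies $\min_xW(y^*|x)>0$. Nondegenerate binary symmetric, erasure and Z channels are regular.

The distortion measure $\rho$ is extended additively to vectors. Only differences of distortions will matter, so we normalize $\min_{\hat x}\rho(x,\hat x)=0$ for every $x$. Write $\rho_{\max}=\max\rho$, and fix letters $x_0,\hat x_0$ with $\rho(x_0,\hat x_0)=0$. We assume throughout that

$$D_0=\max_P\sum_y\min_{\hat x}\sum_xP(x)W(y|x)\rho(x,\hat x)>0,$$

where $P$ ranges over distributions on $\mathcal X$. For a binary symmetric channel with crossover probability $p<1/2$ and Hamming distortion, $D_0=p$. Since $D_0>0$ forces $\alpha\ge2$, a regular channel has positive capacity.

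Following [3], a finite-state encoder and a finite-state decoder with delay $d$ operate according to

$$u_i=f(s_i,x_i),\qquad s_{i+1}=g(s_i,x_i),$$

$$\hat x_{i-d}=f'(s_i',u_i,y_i),\qquad s'_{i+1}=g'(s'_i,u_i,y_i),$$

from fixed initial states. The binary string $u_i$ belongs to a prefix code attached to $s_i'$, which may consist of the empty word alone. As in [3], the $\ell$-tuples of codewords that can follow a given decoder state are assumed to satisfy Kraft's inequality. Reproduction letters not produced by time $n$ are set to $\hat x_0$.

Let $\Delta_{M,d}(x^n,R)$ be the least expected per-letter distortion on $x^n$ among pairs that have at most $M$ states each, have delay at most $d$, and transmit at most $nR$ bits on $x^n$. We always take $M\ge2$ and $d\ge1$.

For $\ell$ dividing $n$, let $X^\ell$ be a uniformly chosen one of the $n/\ell$ non-overlapping blocks of $x^n$, and let $Y^\ell$ be its channel output. Define

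$$\Delta_\ell(x^n,R)=\min\frac1\ell E\rho\big(X^\ell,\phi(Y^\ell,U)\big),$$

where the minimum is over functions $\phi$ and finite-valued $U$ with $U\to X^\ell\to Y^\ell$ and $H(U)\le\ell R$. This is the informational distortion–rate function of [3]. The restriction there to $\alpha^\ell+1$ values of $U$ is immaterial: the law of $X^\ell$ and the distortion impose $\alpha^\ell+1$ linear constraints on the law of $U$, and entropy is minimized at a vertex. Estimating each $X_i$ from $Y_i$ shows that $\Delta_\ell\le D_0$.

## 3 How Long Must Block Codes Be to Match FSM's?

The worst-case loss of block codes at equal rate is

$$\Gamma(M,d,\ell,R)=\sup_{n:\ \ell|n}\ \max_{x^n}\big[\Delta_\ell(x^n,R)-\Delta_{M,d}(x^n,R)\big].$$

It lies in $[0,D_0]$.

**Theorem 1 (Direct Theorem).** *For every channel,*

$$\Gamma\le D_0\,\frac{1+\log M}{\ell R+\log M}+\frac{\rho_{\max}d}{\ell}.\tag{1}$$

*For a regular channel there is a constant $C_1$, depending only on $W$ and $\rho$, such that*

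$$\Gamma\le C_1\Big(\frac{\log M}{\ell\nu}\Big)^{1/4}+\frac{\rho_{\max}d}{\ell}.\tag{2}$$

**Theorem 2 (Converse Theorem).** *Let $W$ have positive capacity. Consider a sequence of parameters with*

$$M\to\infty,\quad d\to\infty,\quad d=O(\log M),\quad R\to0,\quad \frac{\ell\nu}{\log M}\to\lambda<\infty.$$

*Then:*

- *(a) $\liminf\Gamma>0$.*
- *(b) If $\lambda=0$, then $\Gamma\to D_0$.*
- *(c) If $R\sqrt d\to\infty$, then $\Gamma\to D_0/(1+\lambda)$.*

Combining (2) with Theorem 2(a), applied at $R=0$ along a subsequence, gives the following.

**Corollary 1.** *For a regular channel and $d_M=\Theta(\log M)$, we have $\sup_{R\ge0}\Gamma(M,d_M,\ell_M,R)\to0$ if and only if $\ell_M/(\log M)^{3/2}\to\infty$.*

The direct theorem needs a bound on the value of a message to a decoder with limited delay.

**Lemma 1.** *Let $W$ be regular, let $X^n$ have any distribution, and let $U\to X^n\to Y^n$ with $U$ finite-valued. Suppose each $\hat X_i$ is a function of $(U,Y^{\min\{i+d,n\}})$. Then some $\psi:\mathcal Y^n\to\hat{\mathcal X}^n$ satisfies*

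$$\frac1nE\rho(X^n,\psi(Y^n))\le\frac1nE\rho(X^n,\hat X^n)+C_0\Big(\frac{\sqrt d\,H(U)}{n}\Big)^{1/3},$$

*where $C_0$ depends only on $W$ and $\rho$.*

We also use the following inequality, valid for $s>0$:

$$\min\Big\{1,\ \frac sR,\ \big[\sqrt d\,(R+s)\big]^{1/3}\Big\}\le2\Big(\frac s\nu\Big)^{1/4}.\tag{3}$$

To verify it, put $z=s/\nu$ and suppose that $z<1$ and $s/R>z^{1/4}$. Then $R<\nu z^{3/4}<\nu$. Hence $\nu=d^{-1/2}$ and $\sqrt d(R+s)\le2z^{3/4}$.

*Proof of Theorem 1.* We may assume $d<\ell$. Take a pair attaining $\Delta=\Delta_{M,d}(x^n,R)$, and choose a block uniformly at random. Let $U$ consist of the decoder state at the start of the block and the $\ell$ codewords sent during it. This is the argument of [3], with only the decoder's state charged (cf. [5]).

Given the block index, $U$ depends only on earlier channel noise, so $U\to X^\ell\to Y^\ell$. Kraft's inequality gives

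$$H(U)\le\ell R+\log M.\tag{4}$$

For $i\le\ell-d$, the $i$th reproduction letter of the block is a function of $(U,Y^{i+d})$. Setting the last $d$ letters to $\hat x_0$ gives distortion at most $\Delta+\rho_{\max}d/\ell$.

Put $p=(1+\log M)/(\ell R+\log M)$. If $p\ge1$, then (1) is trivial. Otherwise replace $U$ by a new symbol with probability $p$, independently of everything else, and in that event estimate each $X_i$ from $Y_i$. The new variable has entropy at most $1+(1-p)H(U)\le\ell R$, and the distortion grows by at most $pD_0$. This proves (1).

Alternatively, remove $U$ altogether by Lemma 1. With $s=(\log M)/\ell$, this costs at most $C_0[\sqrt d(R+s)]^{1/3}$. Since $p\le2s/R$, inequality (3) yields (2). $\square$

The converse uses two further lemmas. The first provides a source for which a fraction of the key length buys at most the same fraction of the reduction in distortion, up to a small error.

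**Lemma 2.** *For every $\epsilon>0$ there is $t$ with the following property. For all positive integers $m,k$ with $t\sqrt m\le k\le m/t$, there are words $c_1,\dots,c_N\in\mathcal X^m$ and a key map $\kappa:\mathcal X^m\to\{0,1\}^k$ such that, for $\mathbf X=c_J$ with $J$ uniform and for its channel output $\mathbf Y$:*

- *(a) some function of $(\kappa(\mathbf X),\mathbf Y)$ reproduces $\mathbf X$ with expected distortion at most $\epsilon m$;*
- *(b) for every finite-valued $V$ jointly distributed with $(\mathbf X,\mathbf Y)$, and every function $\hat{\mathbf X}$ of $(V,\mathbf Y)$,*

$$\frac1mE\rho(\mathbf X,\hat{\mathbf X})\ge D_0\Big(1-\frac{I(\mathbf X;V|\mathbf Y)}k\Big)-\epsilon.$$

The second shows that a decoder can read $r$ bits from its side information using only $O(2^r)$ states.

**Lemma 3.** *Let $W$ have positive capacity and let $\xi\in(0,1)$. There is a constant $A$ with the following property. For every $r$, the $r$-bit strings can be encoded as source words ("tags") of a common length $h=O(r)$, so that a machine with at most $A2^r$ states, reading the channel output of a tag, identifies the string at its $h$th transition. The error probability is at most $\xi$ for every string.*

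**The construction.** The same construction will serve in Section 4. Fix $\epsilon,\xi\in(0,1)$, and take $t$ and $A$ from the lemmas. Let $M,d\to\infty$ and $R\to0$, with $d\le c\log M$. Let the frame length $F$ be an integer with

$$0<\liminf\frac{F\nu}{\log M}\le\limsup\frac{F\nu}{\log M}\le\Lambda<\infty.\tag{5}$$

Thus $\log M=o(F)$ and $F=O((\log M)^{3/2})$. Set

$$m=\Big\lfloor\min\Big\{\frac d2,\frac{\xi\log M}{6\log(3\alpha\beta)}\Big\}\Big\rfloor,\qquad k=\Big\lceil\max\Big\{t\sqrt m,\ (1+\xi)m\Big(R+\frac{\log M}F\Big)\Big\}\Big\rceil,$$

$$b_0=\Big\lfloor\frac{(1-\xi)\log M}k\Big\rfloor,\qquad b_1=\max\Big\{0,\Big\lfloor\frac{FR}k\Big\rfloor-1\Big\},\qquad r=\Big\lfloor\log\frac M{2A}\Big\rfloor,$$

and $b=b_0+b_1$. All assertions below are for large $M$.

Since $m\to\infty$ and $k/m\to0$, Lemma 2 applies and $b_0\to\infty$. Also $b_0k\le r$ and $bm\le F/(1+\xi)$. As $m+h=o(F)$, it follows that $(b+2)m+h\le F$.

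A *frame* is a source word of length $F$ made of three parts, in this order:

1. $b$ *segments*, each one of the words $c_j$;
2. repetitions of $x_0$;
3. a tag.

Given a table $\tau:\{0,1\}^r\to\{0,1\}^{b_0k}$, we define an encoder–decoder pair.

The encoder stores the time modulo $F$ and the last $2m$ source letters. After each of the last $b_1$ segments of a frame, it sends that segment's key, one bit per step, during the next $k$ steps. Otherwise it is silent. It has $F\alpha^{2m}\le M$ states and sends $b_1k\le FR$ bits per frame.

During a tag, the decoder runs the machine of Lemma 3. When that machine identifies a string $z$, the decoder enters a state holding $\tau(z)$, which it uses as the keys of the first $b_0$ segments of the next frame. Outside the tags it stores these keys, the time modulo $F$, and the last $3m$ pairs $(u_i,y_i)$ of the current frame. This suffices to reproduce every segment by Lemma 2(a) with delay $2m\le d$. It reproduces all other positions by $\hat x_0$. Its number of states is at most

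$$A2^r+F2^{b_0k}(3\beta)^{3m}\le M/2+FM^{1-\xi/2}\le M.$$

The time modulo $F$ determines whether a bit is due, so the prefix and Kraft conditions hold.

Suppose that the initial state holds the correct keys for the first frame, and that $\tau$ maps each tag's string to the correct keys for the following frame. If each segment is distributed as $\mathbf X$, the expected distortion per frame is at most

$$\epsilon bm+\rho_{\max}(\xi b_0m+h).\tag{6}$$

Indeed, misreading a tag affects only the next $b_0$ segments.

We now bound an arbitrary code from below. Let $(\mathbf X_j,\mathbf Y_j)$, $j\le L$, be independent copies of $(\mathbf X,\mathbf Y)$. Let $Z$ be independent of them, and let $U$ be any finite-valued message. Put $V_j=(U,Z,\mathbf X_{<j},\mathbf Y_{\ne j})$. By the chain rule and independence,

$$H(U)\ge\sum_jI(\mathbf X_j;U\,|\,\mathbf X_{<j},\mathbf Y_1,\dots,\mathbf Y_L,Z)=\sum_jI(\mathbf X_j;V_j|\mathbf Y_j).$$

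By Lemma 2(b), every reproduction of these segments from $(U,Z,\mathbf Y_1,\dots,\mathbf Y_L)$ has total expected distortion at least

$$m\big[D_0(L-H(U)/k)-\epsilon L\big].\tag{7}$$

We will apply (7) to $T$ frames, so that $L=Tb$, with $H(U)/k\le T(b_1+3)$. Subtracting (6), the loss per letter is then at least

$$\delta_M=\frac1F\big[D_0(b_0-3)m-2\epsilon bm-\rho_{\max}(\xi b_0m+h)\big].$$

To evaluate this, note that $b_0k/\log M\to1-\xi$, that $\limsup bk/\log M\le1+\Lambda$, and that $h/F\to0$. Put $\omega=\liminf\nu\sqrt d\in[1,\infty]$. Since $d/m$ is bounded, the definition of $k$ gives

$$\limsup\frac{kF}{m\log M}\le\max\{(1+\xi)(1+\Lambda),\ K\Lambda/\omega\},$$

where $K$ depends only on $\epsilon,\xi,c,W,\rho$. Therefore, whenever the numerator below is positive,

$$\liminf\delta_M\ge\frac{(1-\xi)(D_0-\xi\rho_{\max})-2\epsilon(1+\Lambda)}{\max\{(1+\xi)(1+\Lambda),\ K\Lambda/\omega\}}.\tag{8}$$

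*Proof of Theorem 2.* If $\lambda>0$, take $F=\ell$ and $\Lambda=\lambda$. If $\lambda=0$, fix any $\Lambda>0$ and take a multiple $F$ of $\ell$ with $F\nu/\log M\to\Lambda$.

In either case $\Delta_\ell\ge\Delta_F$ whenever $F|n$. To see this, apply the optimal test channel for length $\ell$ independently to the $F/\ell$ sub-blocks. The distortion is unchanged, and the entropy is at most $FR$ by subadditivity and concavity.

The segments of a frame are specified by an element of $\{1,\dots,N\}^b$. Choose a cyclic sequence of such elements in which every ordered pair occurs exactly once in consecutive positions. An Eulerian circuit of the complete directed graph with loops provides one. Let $x^n$ consist of the corresponding frames, over any whole number of periods. Let each tag encode the first $b_0$ keys of the next frame, padded to $r$ bits, and let $\tau$ remove the padding.

In a uniformly chosen frame, the segments are independent copies of $\mathbf X$, and they are independent of the tag. Thus (6) bounds $F\Delta_{M,d}(x^n,R)$ from above. Also (7) bounds $F\Delta_F(x^n,R)$ from below, with $T=1$, with $Z$ the channel output outside the segments, and with $H(U)/k\le FR/k\le b_1+2$. Hence $\Gamma\ge\delta_M$.

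For (a), take $\epsilon$ and $\xi$ small in (8). For (b), let $\Lambda\to0$ and then $\epsilon,\xi\to0$, and recall that $\Gamma\le D_0$. For (c), we may assume $\lambda>0$. Here $\omega=\infty$, so letting $\epsilon,\xi\to0$ gives $\liminf\Gamma\ge D_0/(1+\lambda)$. The matching upper bound is (1), because eventually $\nu=R$, and $d/\ell\to0$. $\square$

**Discussion.**

1. By (4), Theorem 1 of [3] holds with excess rate $(\log M)/\ell$. For a channel of positive capacity, it fails with excess rate $a(\log M)/\ell$ for every $a\in[0,1)$. Indeed, take $\lambda>0$ above. The extra $a\log M$ bits lower the numerator of (8) by only $aD_0$, while $\rho_{\max}d/\ell\to0$.

2. Theorem 2(c) shows that the time sharing behind (1) is asymptotically optimal in that regime, including its constant. This part does not need regularity.

3. The examples are periodic, so the loss persists for arbitrarily large $n$ at a given $M$.

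## 4 Universality and the Critical Number of States

We now let $M$ grow with $n$. Fix $q\ge1$, and let $\Delta^q_{M,d}$ be defined like $\Delta_{M,d}$, over pairs whose codewords have at most $q$ bits. This is a restriction of the model, though a vacuous one at $R=0$. The header count in [3] takes code trees with at most $\alpha$ leaves, and complete trees of that kind are covered by $q=\alpha-1$.

A *code of rate $R$* consists of any map from $\mathcal X^n$ to strings of $\lfloor nR\rfloor$ bits and any map from such a string and $Y^n$ to $\hat{\mathcal X}^n$. It has no limit on memory or delay. The minimax regret is

$$\Psi(M,d,n,R)=\min_{\text{codes of rate }R}\ \max_{x^n}\Big[\frac1nE\rho(x^n,\hat X^n)-\Delta^q_{M,d}(x^n,R)\Big].$$

**Theorem 3 (Direct Theorem).** *For a regular channel there is $C_2$, depending only on $W,\rho,q$, such that for all $n\ge2$, $d\le n$, $M$ and $R$,*

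$$\Psi\le C_2\Big(\frac{M\log M+\log n}{n\nu}\Big)^{1/4}+C_2\sqrt{\frac{\log n}n}.$$

*Proof.* For $\phi:\mathcal Y^n\to\hat{\mathcal X}^n$, write $D(x^n,\phi)=\frac1nE\rho(x^n,\phi(Y^n))$. Let $\Phi$ be a family of such maps, each with delay at most $d$. We first show that a single map $\psi$ satisfies, for every $x^n$,

$$D(x^n,\psi)\le\min_{\phi\in\Phi}D(x^n,\phi)+C_0\Big(\frac{\sqrt d\log|\Phi|}n\Big)^{1/3}+O\Big(\sqrt{\frac{\log n}n}\Big).\tag{9}$$

For any distribution of $X^n$, apply Lemma 1 with $U$ the best member of $\Phi$ for $X^n$. By the minimax theorem for finite games, some random $\psi$ satisfies (9) in expectation for every $x^n$, without the last term.

To remove the randomization, draw the letters $\psi_i(y^n)$ independently over all pairs $(i,y^n)$, each from its marginal law. A deterministic row of $W$ must be concentrated on $y^*$, so there is at most one such row. The other rows satisfy $\sum_yW(y|x)^2\le\theta$ for some $\theta<1$.

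Suppose $x^n$ has $j$ letters with nondeterministic rows. By Hoeffding's inequality, $D(x^n,\psi)$ exceeds its mean by more than $\delta$ with probability at most $\exp(-2n\delta^2\theta^{-j}/\rho_{\max}^2)$. There are at most $(n\alpha)^j$ such sequences, and $\theta^{-j}\ge(1-\theta)(1+j)$. For

$$\delta^2=\frac{\rho_{\max}^2\ln(2n\alpha)}{2(1-\theta)n},$$

the union bound is at most $\sum_{j\ge0}(n\alpha)^j(2n\alpha)^{-1-j}<1$. This proves (9).

Since codewords have at most $q$ bits, some integer $B=O(M\log M+\log n)$ suffices as the number of bits needed to describe a decoder, its delay, one of its states, and an integer up to $n$. Put $s=B/n$. We give two codes.

*The first code sends nothing.* A decoder together with a string of $\lfloor nR\rfloor$ bits defines a map with delay at most $d$. (If parsing fails, it outputs $\hat x_0$ from then on.) There are at most $2^{B+nR}$ such maps, and for each $x^n$ one of them attains $\Delta^q_{M,d}(x^n,R)$. By (9),

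$$\Psi\le C_0[\sqrt d(R+s)]^{1/3}+O\big(\sqrt{(\log n)/n}\big).$$

*The second code makes room for a header.* Assume $nR\ge B$. Split the time axis into $J=\min\{n,\lfloor nR/B\rfloor\}$ intervals of length at most $\lceil n/J\rceil$. Run the optimal encoder for $x^n$, and delete the codewords of the interval that carries the most bits. At most $nR(1-1/J)\le nR-B$ bits remain.

Use $B$ bits to describe the decoder, the deleted interval, and a state from which to restart after it. Among the states that have positive probability at that time, choose one minimizing the expected distortion of the subsequent outputs. Later side information is independent of that state, so this distortion does not increase. At most $\lceil n/J\rceil$ outputs are lost. Hence

$$\Psi\le2\rho_{\max}/J\le4\rho_{\max}s/R+2\rho_{\max}/n.$$

The last bound holds trivially when $nR<B$. The theorem now follows from (3). $\square$

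**Theorem 4 (Converse Theorem).** *Let $W$ have positive capacity, and let $q\ge1$. Consider a sequence of parameters with*

$$n\to\infty,\quad d\to\infty,\quad d=O(\log n),\quad R\to0,\quad\frac{n\nu}{M\log M}\to\lambda<\infty.$$

*Then $\liminf\Psi>0$. If $\lambda=0$, then $\liminf\Psi\ge D_0$, and for a regular channel $\Psi\to D_0$.*

Theorem 3, together with Theorem 4 at $R=0$ along a subsequence, identifies the critical growth rate.

**Corollary 2.** *For a regular channel, fixed $q$ and $d_n=\Theta(\log n)$, we have $\sup_{R\ge0}\Psi(M_n,d_n,n,R)\to0$ if and only if $M_n=o\big(n/(\log n)^{3/2}\big)$.*

*Proof of Theorem 4.* Suppose first that $\lambda>0$. Then $\log M\sim\log n$, so $d=O(\log M)$. Use the construction of Section 3 with

$$F=\lceil n/2^r\rceil,\qquad T=\lfloor n/F\rfloor.$$

Since $M/(4A)<2^r\le M/(2A)$, condition (5) holds with $\Lambda=4A\lambda$. Moreover $T\le2^r$ and $TF/n\to1$. Eventually $FR\le Tk$, because $FR=O(\log n)$ while $T=n^{1-o(1)}$.

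Let $X^n$ consist of $T$ frames followed by repetitions of $x_0$, with all $Tb$ segments drawn independently. This time the tags carry addresses: the tag of frame $i$ encodes the number $i-1$. The channel output outside the segments is therefore independent of the segments and their outputs.

For each realization of $X^n$ and each $i<T$, let $\tau(i-1)$ be the first $b_0$ keys of frame $i+1$. Put the keys for the first frame in the initial state. The resulting pair has at most $M$ states, and its codewords have at most one bit. If $b_1=0$, it sends nothing. Otherwise it sends at most

$$(T+1)(FR-k)\le TFR\le nR$$

bits. It is thus an admissible competitor. Averaged over $X^n$, its distortion per frame obeys (6), and the final incomplete frame contributes $o(n)$.

On the other hand, the message $U$ of any fixed code of rate $R$ satisfies

$$H(U)/k\le(T+1)FR/k\le T(b_1+3).$$

By (7), the regret of this code, averaged over $X^n$, is at least $\delta_M-o(1)$. Hence $\Psi\ge\delta_M-o(1)$. Choose $\xi\in(0,1)$ with $\xi\rho_{\max}<D_0$, which fixes $A$ and $\Lambda$. Then choose $\epsilon$ small enough to make (8) positive.

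If $\lambda=0$, decrease $M$ so that $n\nu/(M\log M)$ tends to an arbitrarily small $\lambda'>0$. This cannot increase $\Psi$, and the constant $c$ can be chosen independently of $\lambda'$. In (8), let $\lambda'\to0$ and then $\epsilon,\xi\to0$. This gives $\liminf\Psi\ge D_0$.

Finally, let the channel be regular, and apply (9) to the $\gamma^\beta$ symbol-by-symbol rules. On every sequence the best of these has distortion at most $D_0$, so $\limsup\Psi\le D_0$. $\square$

**Discussion.**

1. Take a binary symmetric channel with crossover probability $p\in(0,1/2)$, Hamming distortion, $R=0$, logarithmic delay, and $M=\lfloor n/(\log n)^{5/4}\rfloor$. The header of [3] has rate $O((\log n)^{-1/4})$, and with it the best machine is matched exactly. Without a header, the minimax regret tends to $p$, which is already guaranteed by copying the side information to the output.

2. Several questions remain open. We have not found the limit of $\Gamma$ when $0<\lambda<\infty$ and $R\sqrt d$ stays bounded, nor the limit of $\Psi$ when $0<\lambda<\infty$. We do not claim that the exponent $1/4$ in the direct theorems is optimal, and we do not determine the thresholds for channels that are not regular.

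## Appendix

### Proof of Lemma 1

Perturbing the side information slightly is an idea used by Ordentlich [10]. Differentiating mutual information with respect to an erasure probability underlies the area theorem [11], and a related perturbation argument appears in [12]. We apply these ideas in windows whose length is set by the delay.

Put

$$w=\min_xW(y^*|x)>0,\qquad\sigma=\min_{\|v\|_1=1}\|vW\|_1>0,\qquad\eta=\sqrt d\,H(U)/n.$$

We prove the lemma with $C_0=\rho_{\max}(\sigma^{-1}+w^{-1/2})$. The cases $\eta=0$ and $\eta\ge1$ are trivial, so assume $0<\eta<1$ and put $e_0=\eta^{1/3}/\sqrt d$. Let $\psi$ be the Bayes estimator of $X^n$ from $Y^n$.

Partition $\{1,\dots,n\}$ into consecutive intervals $\mathcal B_j$ of length $d$, the last possibly shorter. Put $\mathcal K_j=\mathcal B_j\cup\mathcal B_{j+1}$, taking the interval after the last to be empty. Let $Y^-$ denote the outputs preceding $\mathcal B_j$, and let $I_j=I(U;Y_{\mathcal K_j}|Y^-)$. The chain rule gives $\sum_jI_j\le2H(U)$.

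Fix $j$. Obtain $Z$ from $Y_{\mathcal K_j}$ by erasing each coordinate independently with probability $e$, and put $T_i=(Y^-,Z_{\ne i})$. Differentiating with respect to the erasure probability of each coordinate gives

$$-\frac{\partial}{\partial e}I(U;Z|Y^-)=\sum_{i\in\mathcal K_j}I(U;Y_i|T_i).$$

The differentiated quantity is nonnegative and equals $I_j$ at $e=0$. By the mean value theorem, there is $e\in(0,e_0)$ for which the sum is at most $I_j/e_0$. Use this $e$ for window $j$. Then

$$\frac1n\sum_j\sum_{i\in\mathcal B_j}I(U;Y_i|T_i)\le\frac{2H(U)}{ne_0}=2\eta^{2/3}.\tag{A.1}$$

For $i\in\mathcal B_j$, let $p$ and $p'$ be the conditional laws of $X_i$ given $T_i$ and given $(T_i,U)$, respectively. Since $(U,T_i)\to X_i\to Y_i$, Pinsker's inequality gives

$$I(U;Y_i|T_i)\ge\tfrac12E\|(p'-p)W\|_1^2\ge\tfrac{\sigma^2}2E\|p'-p\|_1^2.$$

The Bayes risk of estimating $X_i$ from $Z_i$, as a function of the prior, is a minimum of linear functions with coefficients in $[0,\rho_{\max}]$. It is therefore $(\rho_{\max}/2)$-Lipschitz in $\|\cdot\|_1$. Consequently, the Bayes risk given $(Y^-,Z)$ exceeds the Bayes risk given $(U,Y^-,Z)$ by at most

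$$\frac{\rho_{\max}}\sigma\sqrt{I(U;Y_i|T_i)/2}.$$

The risk of $\psi_i$ is no larger than the former. By (A.1) and Jensen's inequality, the displayed quantity averages over $i$ to at most $\rho_{\max}\eta^{1/3}/\sigma$.

It remains to compare the risk given $(U,Y^-,Z)$ with that of $\hat X_i$. By the delay constraint, $\hat X_i$ is a function of $(U,Y^-,Y_{\mathcal K_j})$. Evaluate this function on $Z$, with $y^*$ substituted for each erasure. Given $(U,X^n,Y^-)$, the substituted vector is the output of the channel $(1-e)W+e\delta_{y^*}$.

Each row of this channel has $\chi^2$-divergence at most $e^2/w$ from the corresponding row of $W$. The relative entropy over the window is thus at most $2de_0^2/w$ nats. By Pinsker's inequality, the total variation distance is at most $e_0\sqrt{d/w}=\eta^{1/3}/\sqrt w$. The substitution therefore adds at most $\rho_{\max}\eta^{1/3}/\sqrt w$ to the risk. Adding the two costs completes the proof. $\square$

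### Proof of Lemma 2

Part (a) is random binning, as in Slepian–Wolf coding [13]. Part (b) uses the union-bound argument for list decoding of random codes (see [14]).

Let $P$ attain $D_0$, and put $Q=PW$. For $y$ with $Q(y)>0$, let $P(x|y)$ be the backward channel, and define

$$\imath(x;y)=\log\frac{W(y|x)}{Q(y)},\qquad\mu(y)=\min_{\hat x}\sum_xP(x|y)\rho(x,\hat x).$$

Extend both additively to vectors. Under $P\times W$, the mean of $\mu$ is $D_0$. Denote the mean of $\imath$ by $I$.

Fix $\eta\in(0,1/4)$ with $\eta(7\rho_{\max}+2)\le\epsilon$. We take $t$ large in terms of $\eta,W,\rho$. This also makes $m$ and $k$ large, since both are at least $t^2$. Let

$$\mathcal T=\{(\mathbf x,\mathbf y):\ |\imath(\mathbf x;\mathbf y)-mI|\le\eta k,\ \ \mu(\mathbf y)\ge m(D_0-\eta)\}.$$

Since $k\ge t\sqrt m$, Chebyshev's inequality gives $(P\times W)^m(\mathcal T^c)\le\eta/8$. On $\mathcal T$,

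$$P^m(\mathbf x)\le2^{-mI+\eta k}P^m(\mathbf x|\mathbf y).\tag{A.2}$$

Draw $N=\lceil2^{mI+(1-2\eta)k}\rceil$ words independently from $P^m$. Give each element of $\mathcal X^m$ an independent uniform $k$-bit key.

*Decoding with the key.* The decoder looks for a word $c_j$ with the given key such that $(c_j,\mathbf Y)\in\mathcal T$. By (A.2), the expected number of incorrect candidates is at most $N2^{-mI+\eta k-k}\le2^{1-\eta k}$. Hence the sum of the error probability and $\Pr\{(\mathbf X,\mathbf Y)\notin\mathcal T\}$ has expectation at most $\eta/2$. With probability at least $1/2$ over the drawing, this sum is at most $\eta$.

*Short lists.* For each pair $(\mathbf y,\hat{\mathbf x})$, let

$$\mathcal L(\mathbf y,\hat{\mathbf x})=\{j:\ (c_j,\mathbf y)\in\mathcal T,\ \ \rho(c_j,\hat{\mathbf x})\le m(D_0-2\eta)\}.$$

This set is empty unless $\mu(\mathbf y)\ge m(D_0-\eta)$. In that case, under $P^m(\cdot|\mathbf y)$, the distortion to $\hat{\mathbf x}$ is a sum of independent terms with total mean at least $m(D_0-\eta)$. Put $a=\eta^2/\rho_{\max}^2$. By (A.2), Hoeffding's inequality and $k\le m/t$,

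$$E|\mathcal L(\mathbf y,\hat{\mathbf x})|\le2^{k+1}2^{-2am}\le2^{-am}.$$

The list size is binomial, so it reaches an integer $s$ with probability at most $2^{-ams}$. Take $s=\lceil(1+\log(\beta\gamma))/a\rceil$. A union bound over the $(\beta\gamma)^m$ pairs shows that all lists have size at most $s$, except with probability $2^{-m}$.

Fix a drawing with both properties. Part (a) follows, since a correctly decoded word can be reproduced with zero distortion.

*Proof of (b).* Let $\tilde Q$ be the law of $\mathbf Y$. Call $\mathbf y$ *ordinary* if $Q^m(\mathbf y)\le2^{\eta k}\tilde Q(\mathbf y)$. By Markov's inequality, $\mathbf Y$ is ordinary except with probability $2^{-\eta k}\le\eta$. If $\mathbf y$ is ordinary and $(c_j,\mathbf y)\in\mathcal T$, then

$$\Pr\{J=j|\mathbf Y=\mathbf y\}=\frac{2^{\imath(c_j;\mathbf y)}Q^m(\mathbf y)}{N\tilde Q(\mathbf y)}\le2^{-(1-4\eta)k}.\tag{A.3}$$

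Let $\mathcal G$ be the event that $\mathbf Y$ is ordinary, $(\mathbf X,\mathbf Y)\in\mathcal T$, and $\rho(\mathbf X,\hat{\mathbf X})\le m(D_0-2\eta)$. Let $p$ be its probability. Let $p'$ be its probability when $\mathbf X$ and $V$ are made conditionally independent given $\mathbf Y$, with their conditional laws unchanged.

By (A.3) and the bound on list sizes, $p'\le s2^{-(1-4\eta)k}$. Data processing for relative entropy gives

$$I(\mathbf X;V|\mathbf Y)\ge p\log\frac1{p'}-1\ge pk-4\eta k-\log s-1\ge(p-5\eta)k.$$

Thus the probability $\pi$ that the distortion exceeds $m(D_0-2\eta)$ satisfies

$$\pi\ge1-p-2\eta\ge1-\frac{I(\mathbf X;V|\mathbf Y)}k-7\eta.$$

The expected per-letter distortion is at least $D_0\pi-2\eta$. Part (b) follows from $D_0\le\rho_{\max}$ and the choice of $\eta$. $\square$

### Proof of Lemma 3

By the random coding bound [15, Section 5.6], a channel of positive capacity has a constant $E>0$ such that, for all $L$ and $j$, some code with $2^j$ words of length $L$ has maximal error probability at most $4\cdot2^{j-LE}$. Fix an integer $a\ge4/E$. Then, for each $j\ge1$, there is a code with $2^j$ words, length $aj$, and maximal error probability at most $2^{-j}$.

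Choose $j_0$ with $2^{1-j_0}\le\xi$. Let $j_1\ge j_0$ be the least integer with $\sum_{j=j_0}^{j_1}j\ge r$. Split the string into pieces indexed $j_1,j_1-1,\dots,j_0$, in that order. Piece $j$ has $j$ bits, except that the first piece may be shorter. Encode piece $j$ with the code of length $aj$. The total length is $O(r)$, and the total error probability is at most $\xi$.

While reading piece $j$, the machine stores the previously decoded bits and the outputs received so far from this piece. There are at most $r-\sum_{i=j_0}^{j-1}i$ such bits, and fewer than $\beta^{aj}$ possible partial output strings. The number of states is therefore at most

$$2^r\sum_{j\ge j_0}\beta^{aj}\,2^{-\sum_{i=j_0}^{j-1}i}.$$

The series converges and does not depend on $r$. Its sum serves as $A$. $\square$
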